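# Three Fixed Filters Suffice: Graph Scattering Emulates Every Graph Convolutional Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work determines how expressive graph scattering can be in comparison with trained graph convolutional networks. An explicit scattering transform with three fixed filters and the modulus non-linearity is shown to be universal. Every graph convolutional network, whatever its width, depth and wiring, is approximated by a linear combination of scattering outputs and their powers, uniformly over all nodes of all connected graphs of all sizes. For bias-free ReLU networks no powers are needed, and the depth is polynomial in the inverse accuracy. Wavelet scattering, in contrast, is shown to miss at every depth information that one round of message passing detects. Universality is also established for holomorphic filter banks and for smooth non-linearities. As consequences, the new transform has exactly the separation power of the Weisfeiler–Leman test, and its higher order versions realize the whole Weisfeiler–Leman hierarchy.

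## 1 Introduction

Scattering networks [14, 20] were proposed as an analysable model of convolutional networks. They alternate prescribed filters with a pointwise non-linearity and never recombine two channels, so their computation graph is a tree. Versions on graphs were first built from wavelets [7, 8, 18, 23]. Koke and Kutyniok [11] admitted general functional calculus filters, proved stability and energy bounds for them, and found empirically that non-wavelet filters can perform better.

Such guarantees are informative about graph convolutional networks (GCNs) only to the extent that scattering can compute what GCNs compute. The closing discussion of [11] identifies this as a remaining weakness of the model: a tree appears unable to emulate a network whose channels interact.

Existing work does not settle the matter. Energy conservation, now known for very general Euclidean filter banks [9], does not imply that different inputs have different features. Xu et al. [21] showed that graph wavelet scattering is not injective on signed signals, and restored node-level injectivity on a fixed graph by using two non-linearities. Wenkel et al. [19] compared scattering with low-pass GCN layers, and Häberle and Bölcskei [10] studied separation capacity in fixed dimension.

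On the message passing side, separation power is that of the Weisfeiler–Leman (WL) test [16, 22], and one channel with an analytic activation attains it [1, 3]. These results assert that certain real numbers differ. They give no approximation that is uniform in the graph size. Size-uniform approximation theorems exist [2], but they use networks of unbounded width with freely chosen layers.

We show that one fixed tree emulates all GCNs uniformly, and that wavelets cannot do so. Section 2 fixes the setting. Section 3 proves the limitation of wavelets, which also applies to both architectures tested in [11]. Section 4 contains the universality theorem, a depth bound and two variants. Sections 5 and 6 treat graph-level features and higher order input. The longer proofs are in the appendices.

## 2 Graph Signals, Networks and Scattering Transforms

**Graphs:** A graph is a finite set $G$ with positive node weights $\mu_v$ summing to one and a shift operator $\Delta=I-A$. We require that $A$ is a stochastic matrix, that $\mu A=\mu$, and that $A$ is normal on $\ell^2(G)=\ell^2(G,\mu)$. The graph is *undirected* if $A$ is self-adjoint and *connected* if $A$ is irreducible.

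For a symmetric weight matrix $W$ with Laplacian $\mathcal L=D-W$, this covers the operator $\mathscr L=\mathcal L/\lambda_{\max}(\mathcal L)$ of [11], the random walk Laplacian, and $\mathcal L/|G|$ when weights lie in $[0,1]$. Always $\|\Delta h\|_\infty\le2\|h\|_\infty$.

We write $\Pi h=\sum_v\mu_vh(v)$ for the mean, viewed either as a number or as a constant signal. On a connected graph $\Pi=\delta_0(\Delta)$, where $\delta_0$ is the indicator function of $\{0\}$, which is used as a filter in [11]. All $\ell^p$-norms refer to $\mu$.

**Graph Convolutional Networks:** The GCNs form the smallest class of maps $F:(G,f)\mapsto F(G,f)\in\mathbb R^G$ that contains the input $f$ and is closed under

$$F\mapsto\Delta F,\qquad F\mapsto\Pi F,\qquad (F_1,\dots,F_d)\mapsto\varphi(F_1,\dots,F_d).$$

Here $\varphi:\mathbb R^d\to\mathbb R$ is any continuous function, applied at each node. This permits arbitrary width and depth, polynomial filters, biases, gates, skip connections and mean pooling.

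A GCN is *local* if it does not use $\Pi$, and *Lipschitz* if all its maps $\varphi$ are Lipschitz. It is *homogeneous* if $F(G,cf)=cF(G,f)$ for $c>0$. Bias-free ReLU networks are Lipschitz and homogeneous. By induction, every GCN is bounded and uniformly continuous on $\{\|f\|_\infty\le b\}$, uniformly in $G$.

**Scattering Transforms:** Given filters $g_j$, a path $q=(j_1,\dots,j_N)$ and a signal $f\geq0$, put

$$U_qf=\big|g_{j_N}(\Delta)\cdots|g_{j_2}(\Delta)|g_{j_1}(\Delta)f||\cdots\big|,\qquad U_\emptyset f=f.$$

The outputs of the transform of [11], with modulus non-linearities and identity connecting operators, are the signals $\chi(\Delta)U_qf$. Unless stated otherwise, the output generating function $\chi$ is constant.

**Read-Outs:** A read-out is a finite sum

$$S(G,f)=\sum_{q}\sum_{p\ge1}c_{q,p}\,(U_qf)^p$$

whose real coefficients depend on neither $G$ nor $f$. It is *linear* if only $p=1$ occurs. Its *depth* is the length of its longest path. The mean of a read-out is $\sum c_{q,p}\|U_qf\|_p^p$, which is built from the $\ell^p$-norms used for aggregation in [11].

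## 3 The Limits of Wavelet Scattering

Call a filter $g$ **shackled** if either $g(0)=0$, or $g$ is real on $[0,1]$ with $|g(\lambda)|\le|g(0)|$ there. The first alternative covers all real or complex wavelets, and the second covers the usual low-pass filters. The sine and cosine filters of Architectures I and II in [11] are shackled as well. The following is proved in Appendix A.

**Theorem 3.1.** *Consider scattering transforms with shackled filters, arbitrary depth and arbitrary $\chi$, based on $\mathscr L$.*

*(a) Let $n=2^m\ge4$ and $f(v)=1+v/n$ on $\{1,\dots,n\}$. There is a convex family of weighted graphs, of dimension $\binom{n-m}{2}$, on which all node-level outputs of all such transforms coincide. Any two of these graphs are separated by the mean of a GCN that applies $\Delta$ once.*

*(b) There are two connected simple graphs on $96$ nodes that are separated by the WL test, but on which all these outputs coincide when the input is the degree.*

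In (a), all but $O(n\log n)$ of the $\binom n2$ degrees of freedom of the graph are invisible. Neither learning the wavelets nor training a non-linear classifier on their outputs can recover them.

## 4 Universality Guarantees

Theorem 3.1 shows that some filter has to pass the mean of a signal without being an ordinary low-pass filter. We achieve this by a phase shift. **Architecture III** uses in every layer the three filters given by $g_0(0)=g_1(0)=g_2(0)=1$ and

$$g_0(\lambda)=\tfrac12,\qquad g_1(\lambda)=(1+i)\,e^{-\lambda},\qquad g_2(\lambda)=(1+2i)\,e^{-\sqrt2\lambda}\qquad(\lambda\ne0).$$

We abbreviate this as $g_j(\lambda)=z_je^{-t_j\lambda}$ for $\lambda\neq0$.

Rescaling filters does not change the set of read-outs. After division by $3$, and with $\chi=1/3$, these filters form a generalized frame with bounds $1/9$ and $1$. The transform is then non-expansive at every depth by [11, Theorem 4.1]. Our main result is proved in Appendices B and C.

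**Theorem 4.1.** *Let $F$ be a GCN, let $0<a<b$ and let $\varepsilon>0$. There is a read-out $S$ of Architecture III such that*

$$\|F(G,f)-S(G,f)\|_\infty\le\varepsilon$$

*for every connected graph $G$ and every signal with $a\le f\le b$. The read-out can be chosen linear if $F$ is homogeneous, or if the inputs are restricted to a prescribed value of $\Pi f$.*

Nothing is assumed about size, degrees or spectral gap. The condition on $f$ is met by adding a constant to bounded data. Conversely, truncating the exponential series shows that every read-out is a uniform limit of GCNs. *Read-outs of Architecture III and GCNs therefore have the same uniform closure.*

The proof has two parts. First, every GCN is approximated by an average of single-channel networks with arbitrary non-linearities. Each of these stores several quantized channels in one number, and averaging over shifts of the quantizer makes the error uniform. Packing several numbers into one is a familiar device [17], and sums of cascades are classical in system identification [12].

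Second, these single-channel networks lie in the closed span of the fixed tree. Iterating $g_0$ isolates Taylor coefficients at the constant signal. The incommensurable times $1$ and $\sqrt2$ then yield all diffusion times, and the two phases yield vector fields whose commutators generate all polynomial non-linearities. Generating vector fields by commutators is an idea from control theory, applied to deep networks in [5].

The construction is effective, as shown in Appendix D.

**Theorem 4.2.** *In either linear case of Theorem 4.1, suppose that $F$ is Lipschitz. Then for $\varepsilon\le1/2$ the linear read-out can be chosen of depth at most $\varepsilon^{-C}$, where $C$ depends only on $F$, $a$ and $b$.*

Like Architecture I of [11], Architecture III has a jump at the origin. The jump can be traded for multiple scales. Consider the entire kernels

$$\omega_j(\lambda)=z_j+(1-z_j)e^{-\lambda},\qquad j=0,1,2.$$

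We dilate them dyadically, as one would a wavelet kernel, but they satisfy $\omega_j(0)=1$. Appendix E proves the following.

**Theorem 4.3.** *Let $F$ be a local GCN, let $0<a<b$ and let $\varepsilon>0$. There are $J$ and a read-out $S$ of the filter bank $\{\omega_j(2^m\,\cdot):0\le j\le2,\ |m|\le J\}$ such that*

$$\|F(G,f)-S(G,f)\|_{2}\le\varepsilon$$

*for every undirected graph and every $a\le f\le b$. If $F$ is homogeneous, $S$ can be chosen linear.*

The framework of [11] also admits other non-linearities $\rho$. The outputs then are $U_qf=\rho(g_{j_N}(\Delta)\cdots\rho(g_{j_1}(\Delta)\rho(f))\cdots)$. For suitable smooth $\rho$, a fixed bank of real entire filters suffices, as proved in Appendix F.

**Theorem 4.4.** *Let $\rho:\mathbb R\to\mathbb R$ be real-analytic, strictly increasing and $1$-Lipschitz, with*

$$\rho(0)=0,\qquad\rho'(0)\rho''(0)\ne0,\qquad2\rho'(0)\rho'''(0)\ne3\rho''(0)^2 .$$

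*Use the filters $\frac12,\ \frac14,\ \frac12e^{-\lambda},\ \frac12e^{-\sqrt2\lambda}$. For every local GCN $F$ and all $b,\varepsilon>0$ there are a linear read-out $S$ and a constant $c$ with $\|F(G,f)-c-S(G,f)\|_\infty\le\varepsilon$ for all graphs and all real $f$ with $\|f\|_\infty\le b$.*

The shifted softplus $\rho(x)=\log\frac{1+e^x}2$ satisfies these assumptions.

## 5 Graph-Level Features

Stability results say that similar graphs have similar scattering coefficients. Theorem 4.1 supplies a converse, which needs only the low-pass coefficients $\Pi U_qf$ of Architecture III.

**Corollary 5.1.** *For every GCN $F$, all $0<a<b$ and $\varepsilon>0$, there are $N$ and $\delta>0$ with the following property. Let $G,\widetilde G$ be connected graphs of any sizes, with signals $f,\widetilde f$ taking values in $[a,b]$. If $|\Pi U_qf-\Pi U_q\widetilde f|\le\delta$ for all paths of length at most $N$, then*

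$$|\Pi F(G,f)-\Pi F(\widetilde G,\widetilde f)|\le\varepsilon.$$

*Proof.* Fix a sufficiently fine finite net in $[a,b]$. The empty path shows that the two means are $\delta$-close. For small $\delta$, both signals can therefore be rescaled to have the same mean $c$ from the net, changing $F$ by at most $\varepsilon/5$ in each case. For each $c$, take a linear read-out with error $\varepsilon/5$. The coefficients of the rescaled signal are $c\,\Pi U_qf/\Pi f$. Hence the means of the two read-outs differ by at most $\varepsilon/5$ once $\delta$ is small. ∎

Thus any kind of perturbation or coarse-graining under which these fixed coefficients are stable leaves the mean output of every GCN stable too. For simple graphs we obtain an exact description.

**Corollary 5.2.** *On connected simple graphs with $n\ge2$ nodes, let $\Delta=\mathcal L/n$ and let $f$ be the degree. Two graphs have the same coefficients $\Pi U_qf$ for all $q$ if and only if the WL test does not separate them. Every WL-invariant real function on these graphs is exactly a finite linear combination of the features $\|U_qf\|_p^p$.*

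*Proof.* If WL does not separate two graphs, induction shows that every GCN takes equal values at nodes of equal stable colour. The same holds for the limits $U_qf$, so their norms agree.

Conversely, $Wh=fh-n\Delta h$ is a GCN operation, and any function on a finite subset of $\mathbb R^d$ extends continuously. By induction on the rounds, the indicator of each WL colour is thus a GCN on this finite class. So are the colour frequencies, and hence all WL-invariant functions. Corollary 5.1 now gives the first claim. Theorem 4.1 gives the second, since subspaces of a finite-dimensional space are closed. ∎

## 6 Higher Order Scattering

In [11] the shift operator may change with the layer. Suppose that $G$ carries normal stochastic matrices $B_1,\dots,B_r$ preserving $\mu$. Each $\Delta_l=I-\frac12(\Pi+B_l)$ is the shift operator of a connected graph. Let Architecture III use $\Delta_1,\dots,\Delta_r$ in cyclic order.

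**Theorem 6.1.** *For fixed $r$, Theorem 4.1 holds for this transform and for GCNs that may apply all of $B_1,\dots,B_r$, uniformly over all such domains.*

The proof is at the end of Appendix C. Taking the $B_l$ to be the unit shifts of a discrete torus shows that one fixed convolution–modulus network emulates every stride-one convolutional network, uniformly in the image size.

For tensorial input, let $W$ be a symmetric matrix with entries in $[0,1]$ and let $k\ge2$. Give $G^k$ uniform weights and the signal $f(v_1,\dots,v_k)=1+W_{v_1v_2}$. Let the $B_l$ be the averages over one index and the transpositions of two indices. We call the resulting numbers $\|U_qf\|_p^p$ the *features of order $k$*.

**Corollary 6.2.**

*(a) The homomorphism density of any simple graph of treewidth less than $k$ is a limit of linear combinations of features of order $k$, uniformly over all $W$ of all sizes.*

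*(b) Two simple graphs of equal size have the same features of order $k$ if and only if they satisfy the same sentences of $k$-variable counting logic. Equivalently [4], the $(k-1)$-dimensional WL test does not separate them.*

*(c) Every cut-continuous function on graphons can be uniformly approximated by linear combinations of features of finite order.*

*Proof.* Transpositions produce all signals $W_{v_iv_j}$. Take a tree decomposition of the pattern with bags of size at most $k$, and label its vertices by $1,\dots,k$ injectively on each bag. Summing out vertices from the leaves to the root computes the density using only products and one-index averages. The density is thus a GCN, and (a) follows from Theorem 6.1.

By [6], equality of all homomorphism counts from graphs of treewidth less than $k$ is equivalent to equivalence in $k$-variable counting logic. With (a), this gives one direction of (b). For the other, two equivalent graphs realize each $k$-variable type equally often, and by induction the value of a GCN at a tuple depends only on its type.

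Finally, homomorphism densities span a unital algebra that separates the points of the compact space of graphons [13]. The Stone–Weierstrass theorem and (a) give (c). ∎

## 7 Discussion

The tree structure of scattering networks does not restrict what they can approximate, whereas wavelet filters combined with the modulus do. Three fixed filters and one final linear combination reproduce every GCN on graphs of all sizes.

These are results on expressivity, and they do not show that training is unnecessary in practice. Our read-outs may use exponentially many paths in the depth and have very large coefficients. We have treated scalar input and shift operators that are bounded on $\ell^\infty$. We do not know whether the modulus admits a universal finite bank of real filters, or one of continuous filters.

## A Proof of Theorem 3.1

**Part (a):** Define $u_0(v)=2v-n-1$ and $u_{j+1}=|u_j|-2^{m-j-1}$. For $j<m$, the signal $u_j$ is equidistributed on the odd integers of modulus less than $2^{m-j}$, and $u_m=0$. Since later $u$'s are even functions of earlier ones, $1,u_0,\dots,u_{m-1}$ are orthogonal.

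Let $B$ be a real positive semidefinite matrix that annihilates these $m+1$ vectors and has operator norm less than $1/n$. Such matrices form a convex set of dimension $\binom{n-m}2$. The weight matrix $W=\Pi+B$ has positive entries and all degrees equal to one. Its normalized and un-normalized Laplacians both equal $I-\Pi-B$, which has largest eigenvalue $1$. Hence $\mathscr Lu_j=u_j$.

We claim that each propagated signal has the form $c+su_j\ge0$, with $c,s$ and $j<m$ independent of $B$. This is true of $f$. Applying a filter gives $g(0)c+g(1)su_j$, and there are two cases.

* If $g(0)=0$, the modulus is $|g(1)s|(2^{m-j-1}+u_{j+1})$. For $j=m-1$ this is a constant.
* Otherwise $z=g(1)/g(0)$ lies in $[-1,1]$. The range of $u_j$ is symmetric, so $c+zsu_j\ge0$ and the modulus is $|g(0)|(c+zsu_j)$.

This proves the claim. The output $\chi(0)c+\chi(1)su_j$ is then independent of $B$ too.

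On the other hand, $f$ is injective, so each node indicator $1_v$ is a continuous function of $f$. The GCN $1_v\cdot(I-\Delta)1_{v'}$ has mean $W_{vv'}/n$.

**Part (b):** Take $m=2$ above. The vector $w=(1,-3,3,-1)$ is orthogonal to $1,u_0,u_1$. For $\theta\in\{0,1\}$, take four classes of $12$ nodes. Join classes $i\neq j$ by a $(9+\theta w_iw_j)$-regular bipartite graph, and place an $(i-1+\theta w_i^2)$-regular graph inside class $i$. These degrees lie in $[0,12]$ and $[0,11]$ respectively, so such graphs exist.

Nodes of class $i$ have degree $26+i$. On class-constant signals the Laplacian acts as $36(I-\Pi)-\theta ww^\top$.

Now take two copies and add all edges between them. The resulting graph has $\lambda_{\max}=96$, because its complement is disconnected. Its degree signal is $76.5+u_0/2$, and $\mathscr Lu_j=\frac78u_j$ for $j=0,1$. The argument of (a), with $7/8$ in place of the eigenvalue $1$, shows that all outputs are independent of $\theta$. However, a node of degree $76$ has $21-9\theta$ neighbours of degree $77$, so WL separates the two graphs. ∎

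## B Averages of Single-Channel Networks

A **chain** is a finite composition of maps of two kinds:

* pointwise maps $h\mapsto\psi(h)$, with $\psi:\mathbb R\to\mathbb R$ continuous;
* linear maps $h\mapsto e^{t\Lambda}h$, with $|t|\le1$ and $\Lambda\in\{\Delta,\Pi\}$.

**Lemma B.1.** *For every GCN $F$ and all $b,\varepsilon>0$, some convex combination of chains is within $\varepsilon$ of $F$ in $\|\cdot\|_\infty$, for all graphs and all $\|f\|_\infty\le b$. The pointwise maps can be taken to be polynomials. If $F$ is local, $\Lambda=\Pi$ is not needed.*

*Proof.* List the channels of the network as $F_1=f,F_2,\dots,F_L=F$. Each is a continuous function of earlier channels, or equals $\Lambda F_i$ for an earlier $F_i$. Let $B\ge1$ bound all of them, and put $\mathbf F_d=(F_1,\dots,F_d)$.

We show by induction on $d$ that for every $\varepsilon\in(0,\frac12]$ there is a random pair $(H,\phi)$, taking finitely many values, with

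$$\mathbb E\,\big|\phi(H(f)(v))-\mathbf F_d(v)\big|_\infty\le\varepsilon\qquad\text{for all }G,f,v.\tag{1}$$

Here $H$ is a chain and $\phi:\mathbb R\to\mathbb R^d$ is a continuous decoder. We may always clip $\phi$ to $[-B,B]^d$. For $d=1$, take both maps to be the identity. Below we write $H$ for $H(f)$.

*Pointwise step.* If $F_{d+1}=\varphi(\mathbf F_d)$, use the decoder $(\phi,\varphi\circ\phi)$. For every $\eta>0$ we have $|\varphi(x)-\varphi(y)|\le\eta+C_\eta|x-y|_\infty$ on the cube. Hence the new error tends to zero with $\varepsilon$.

*Linear step.* Let $F_{d+1}=\Lambda F_i$, and condition on $(H,\phi)$. All values of $H$ lie in a compact interval $I$, and we may take $\phi$ to be constant on either side of $I$. Put $M=\lceil1/\varepsilon\rceil$. Choose $\eta>0$ so that $\phi$ varies by at most $\varepsilon$ on intervals of length $M\eta$.

Draw $\theta$ uniformly from $\mathbb Z/M\mathbb Z$. Call the intervals $(l\eta,(l+1)\eta)$ with $l\equiv\theta$ *gaps*, and the closed intervals between them *cells*. Any fixed number lies in a gap with probability at most $\varepsilon$.

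Take finitely many consecutive cells $C_j$ whose convex hull contains $I$. Choose $x_j\in C_j$ and *distinct* numbers $y_j$ with $|y_j-\phi_i(x_j)|\le\varepsilon$. Let $\psi$ equal $y_j$ on $C_j$, be affine across the gaps, and be constant beyond the outer cells. Then $|\psi-\phi_i|\le2\varepsilon$ on $I$, and $|\psi|\le3B$.

For $0<t\le1$, the chain $H'=e^{t\Lambda}\psi(H)$ satisfies

$$\|H'-\psi(H)\|_\infty\le21Bt,\qquad\|H'-\psi(H)-t\Lambda\psi(H)\|_\infty\le15Bt^2.$$

Choose $t\le\varepsilon/(15B)$ so small that the intervals $Y_j=[y_j-21Bt,\,y_j+21Bt]$ have mutual distance at least $t$. Define

$$\phi'(y)=\big(\phi(x_j),\,(y-y_j)/t\big)\qquad(y\in Y_j).$$

Interpolate affinely between these intervals, extend by constants, and clip.

If $H(v)\in C_j$, then $H'(v)\in Y_j$. Before clipping, $\phi'(H'(v))$ is then within $5\varepsilon$ of $\big(\phi(H(v)),(\Lambda\phi_i(H))(v)\big)$. If $H(v)$ lies in a gap, the error is at most $2B$. Moreover, (1) gives

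$$\mathbb E\,|\Lambda(\phi_i(H)-F_i)(v)|\le\sum_{v'}|\Lambda_{vv'}|\,\varepsilon\le2\varepsilon.$$

So $(H',\phi')$ satisfies (1) for $d+1$ with error $(8+2B)\varepsilon$. This completes the induction.

For $d=L$, the expectation of the chain $\phi_L\circ H$ is the required convex combination. By Weierstrass' theorem and uniform continuity, its pointwise maps can be replaced by polynomials at arbitrarily small cost. ∎

## C Proof of Theorems 4.1 and 6.1

**Notation C.1.** A *functional* $P$ assigns a real signal $P(u)$ to every connected graph and every real signal $u\ge-1$ with $\Pi u=0$. We require that

$$[P]_R=\sup_G\ \sup_{\|u\|_\infty\le R}\|P(u)\|_\infty<\infty\qquad\text{for all }R.$$

A *$k$-form* is a functional that is, on each graph, a homogeneous polynomial of degree $k$ in $u$. It extends uniquely to all mean-zero $u$. We norm $k$-forms by $[\,\cdot\,]_1$. By polarization, the associated symmetric $k$-linear maps are bounded by $e^k[P]_1$.

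A functional $P$ has *Taylor terms* $P_0,P_1,\dots$ if each $P_k$ is a $k$-form and $[P-\sum_{k\le d}P_k]_R=O(R^{d+1})$ as $R\to0$, for every $d$.

Fix an odd $p\ge1$. Let $V$ be the closed span of the functionals $u\mapsto(U_q(1+u))^p$ with respect to the seminorms $[\,\cdot\,]_R$. Let $V_k$ be the space of $k$-forms in $V$, which is closed among $k$-forms. Let $\mathcal P\subseteq V$ consist of the finite sums of elements of the $V_k$.

**Prepending a layer:** Write

$$|g_j(\Delta)(1+u)|=|1+z_je^{-t_j\Delta}u|=\gamma_j(u)\,(1+T_ju),$$

where $\gamma_j(u)$ is the mean of the left-hand side. Then $1\le\gamma_j(u)\le1+3\|u\|_\infty$. Also $T_ju\ge-1$, $\Pi T_ju=0$ and $\|T_ju\|_\infty\le1+3\|u\|_\infty$. The operators

$$K_jP=\gamma_j^{\,p}\cdot P\circ T_j$$

are therefore continuous. Since $U_q$ is homogeneous, $K_j$ sends the generator belonging to $q$ to the generator belonging to $(j,q)$. Thus $K_jV\subseteq V$. Note that $(K_0P)(u)=P(u/2)$.

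**Lemma C.2.** *If $P\in V$ has Taylor terms, they all lie in $V$.*

*Proof.* If $P_0,\dots,P_{k-1}\in V$, then $2^{nk}K_0^n(P-\sum_{i<k}P_i)$ lies in $V$. It converges to $P_k$ in every seminorm as $n\to\infty$. ∎

The empty path gives $(1+u)^p\in V$, and hence $1,u\in\mathcal P$.

Put $m_j=\Pi(u^j)$ and $\xi_j=u^j-m_j$, so that $m_1=0$, $\xi_0=0$ and $\xi_1=u$. Let $X_jP=dP[\xi_j]$ be the derivative of $P$ at $u$ in the direction $\xi_j(u)$. On $k$-forms, $X_1P=kP$. Direct differentiation gives

$$X_im_j=j(m_{i+j-1}-m_im_{j-1}),\qquad X_i\xi_j=j(\xi_{i+j-1}-m_i\xi_{j-1}).\tag{2}$$

For $j=1,2$ and real $x$ near zero,

$$\sigma_j(x):=|1+z_jx|=\sqrt{(1+x)^2+j^2x^2}=1+x+\beta_jx^2-\beta_jx^3+O(x^4),\qquad\beta_j=j^2/2.$$

Let $P$ be a $k$-form and $w=e^{-t_j\Delta}u$. Then

$$(K_jP)(u)=(\Pi\sigma_j(w))^{p-k}\,P\big(\sigma_j(w)-\Pi\sigma_j(w)\big).$$

This has Taylor terms, because $\sigma_j$ is analytic at zero and all linear and multilinear maps involved are bounded uniformly in $G$. Its terms of degree $k$, $k+1$ and $k+2$ are

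$$P,\qquad\beta_jX_2P,\qquad\tfrac12\beta_j^2\,d^2P[\xi_2,\xi_2]-\beta_j\big(X_3P+(k-p)m_2P\big),\tag{3}$$

each evaluated at $w$.

**Lemma C.3.** *If $P\in V_k$, then $P\circ e^{-t\Delta}\in V_k$ for every real $t$.*

*Proof.* By Lemma C.2 and the first term in (3), this holds for $t=1$ and $t=\sqrt2$. It therefore holds for all $t=l+l'\sqrt2$ with integers $l,l'\ge0$.

Multilinear expansion gives $P\circ e^{-t\Delta}=\sum_nt^nQ_n$, with $k$-forms satisfying $[Q_n]_1\le e^k[P]_1(2k)^n/n!$. Let $\nu$ be a bounded linear functional on the $k$-forms that vanishes on $V_k$. Then $t\mapsto\sum_nt^n\nu(Q_n)$ is an entire function of exponential type.

This function has at least $cR^2$ zeros in $|t|\le R$ for large $R$, with some $c>0$. By Jensen's formula, a non-zero entire function of exponential type has only $O(R)$ such zeros. So it vanishes identically, and the Hahn–Banach theorem gives the claim. ∎

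**Lemma C.4.** *If $P\in\mathcal P$, then all $m_jP$ and all $d^rP[\xi_{j_1},\dots,\xi_{j_r}]$ lie in $\mathcal P$.*

*Proof.* Let $P\in V_k$. By Lemmas C.2 and C.3, the forms in (3) themselves belong to $\mathcal P$. In particular, $X_2$ preserves $\mathcal P$. Since $\beta_1,\beta_2$ are distinct and non-zero, both

$$d^2P[\xi_2,\xi_2]\qquad\text{and}\qquad X_3P+(k-p)m_2P$$

lie in $\mathcal P$. By (2), so does

$$\tfrac12\big(X_2^2P-d^2P[\xi_2,\xi_2]\big)=X_3P-km_2P.$$

Subtracting gives $(2k-p)m_2P\in\mathcal P$. As $p$ is odd, multiplication by $m_2$ preserves $\mathcal P$. Consequently $X_3$ does too.

Regard the $m_j$ as multiplication operators. From (2),

$$\begin{aligned}[X_2,m_j]&=j\,(m_{j+1}-m_2m_{j-1}),\\ [X_2,X_j]&=(j-2)X_{j+1}-jm_2X_{j-1}+2m_jX_1.\end{aligned}\tag{4}$$

By induction, all $m_j$ and all $X_j$ preserve $\mathcal P$. Finally, the product rule gives

$$d^{r+1}P[\xi_i,\xi_{j_1},\dots,\xi_{j_r}]=X_i\big(d^rP[\xi_{j_1},\dots,\xi_{j_r}]\big)-\sum_{l=1}^rd^rP[\xi_{j_1},\dots,X_i\xi_{j_l},\dots,\xi_{j_r}].\tag{5}$$

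Insert (2) and pull out the scalars $m_i$. Induction on $r$ finishes the proof. ∎

**Lemma C.5.** *If $H$ is a chain with polynomial pointwise maps, then $u\mapsto H(1+u)$ lies in $\mathcal P$.*

*Proof.* Call $H$ *good* if there are finitely many $P_l\in\mathcal P$ with $H(x+u)=\sum_lx^lP_l(u)$ for all real $x$ and all mean-zero $u$. The identity is good.

Let $H$ be good. We have $e^{t\Delta}(x+u)=x+e^{t\Delta}u$ and $e^{t\Pi}(x+u)=e^tx+u$. With Lemma C.3, this shows that $H\circ e^{t\Lambda}$ is good.

For a polynomial $\psi$, write $\psi(x+y)=\sum_jc_j(x)y^j$. Splitting $\psi(x+u)$ into its mean and its mean-zero part gives

$$H(\psi(x+u))=\sum_l\Big(\sum_{j\ge0}c_j(x)m_j\Big)^lP_l\Big(\sum_{j\ge1}c_j(x)\xi_j\Big).\tag{6}$$

Every $k$-form $P$ satisfies

$$P\Big(\sum_jc_j\xi_j\Big)=\frac1{k!}\sum_{j_1,\dots,j_k}c_{j_1}\cdots c_{j_k}\,d^kP[\xi_{j_1},\dots,\xi_{j_k}].$$

By Lemma C.4, the coefficient of each power of $x$ in (6) therefore lies in $\mathcal P$. So $H\circ\psi$ is good. It follows that all polynomial chains are good, and we set $x=1$. ∎

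**Proof of Theorem 4.1.** Write $f=c(1+u)$ with $c=\Pi f\in[a,b]$. Then $0\le1+u\le b/a$. By Lemmas B.1 and C.5, $F(1+u)$ is a uniform limit, on this set, of linear combinations of the $(U_q(1+u))^p$. Multiplying by $c^p$ gives, for every GCN $F$ and every odd $p$,

$$c^pF(f/c)\in\overline{\operatorname{span}}\,\{(U_qf)^p\}_q,\tag{7}$$

with the closure uniform over $G$ and $a\le f\le b$.

If $F$ is homogeneous, (7) with $p=1$ is the claim. If $c$ is prescribed, apply (7) with $p=1$ to the GCN $h\mapsto c^{-1}F(ch)$.

In general, $s\mapsto F(sf/c)$ is uniformly continuous on $[a,b]$, uniformly in $G$ and $f$. Hence $F(f)$ is uniformly approximated by $\sum_i\pi_i(c)F(s_if/c)$, where $(\pi_i)$ is a fine partition of unity with nodes $s_i$. Since $a>0$, each $\pi_i$ is a uniform limit of odd polynomials on $[a,b]$. Apply (7) to the GCNs $h\mapsto F(s_ih)$. ∎

**Proof of Theorem 6.1.** Lemma B.1 holds with the same proof for $\Lambda\in\{\Delta_1,\dots,\Delta_r,\Pi\}$, and $B_l=2I-2\Delta_l-\Pi$.

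Define $V$ using only paths whose length is divisible by $r$. Then $V$ is invariant under prepending a block of $r$ layers. The block consisting of $g_0$ alone acts by $u\mapsto2^{-r}u$, which gives Lemma C.2.

The block with $g_j$ in position $l$ and $g_0$ elsewhere sends a $k$-form $P$ to $2^{-k(r-l)}(K_jP)(2^{1-l}u)$, with $K_j$ formed from $\Delta_l$. Its Taylor terms are non-zero multiples of those of $K_jP$. So Lemma C.3 holds for every $\Delta_l$, and the remaining steps are unchanged. ∎

## D Proof of Theorem 4.2

Take $p=1$. Constants $C$ depend only on $F,a,b$ and may change from line to line.

**Degree of the chains:** For Lipschitz $F$, each step in the proof of Lemma B.1 multiplies the error by at most $C$. Suppose the current decoder is $\varepsilon^{-C}$-Lipschitz. Then $1/\eta$ and the number $J$ of cells can be bounded by $\varepsilon^{-C}$. The $y_j$ can be taken from a grid of mesh $\varepsilon/J$, which permits $1/t\le\varepsilon^{-C}$. So $\psi$ and $\phi'$ are again $\varepsilon^{-C}$-Lipschitz.

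The resulting chains have at most $C$ steps, all intermediate values are bounded by $C$, and their pointwise maps are $\varepsilon^{-C}$-Lipschitz. Replace these maps by Bernstein polynomials. At the cost of an error $\varepsilon$, we obtain polynomial chains with coefficients at most $e^{CD}$, in which the product of the degrees is at most $D=\lceil\varepsilon^{-C}\rceil$. It suffices to approximate one such chain $H$ within $2\varepsilon$ by a linear read-out of depth $D^C$.

**Truncated operators:** Let $\mathcal J$ be the space of sums $\sum_{k\le D}P_k$ of $k$-forms, with norm $\sum_k[P_k]_1$. The operators of Appendix C never lower degrees, so they act on $\mathcal J$ by truncation, and their identities persist. Let $E_k$ project onto degree $k$, and put $\Theta_tP=P\circ e^{-t\Delta}$.

The maps $\gamma_j$ and $T_j$ extend holomorphically to a complex $\ell^\infty$-ball whose radius is independent of $G$. On this ball $|\gamma_j|\le2$ and $\|T_ju\|_\infty\le C\|u\|_\infty$. Polarization and Cauchy's estimates show that $E_k$, $K_j$ and $\Theta_t$ with $|t|\le2$ have norm at most $e^{CD}$ on $\mathcal J$.

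Say that a non-commutative polynomial has *size* at most $s$ if its degree is at most $s$ and the moduli of its coefficients sum to at most $e^s$. Size is subadditive under products.

By (3) and the first part of the proof of Lemma C.4, the operators $X_1,X_2,X_3,m_2$ are polynomials of size at most $CD$ in the $E_k,K_j,\Theta_t$. The recursions (4) and (5) run for at most $D$ steps. Each step multiplies earlier terms by one operator of already established size $D^C$, and adds $O(D)$ terms with coefficients $O(D)$. Hence $m_j$, $X_j$ and $P\mapsto d^rP[\xi_{j_1},\dots,\xi_{j_r}]$ have size $D^C$ whenever $j\le D$ and $\sum_lj_l\le D$.

Formula (6) is used at most $C$ times. Its expansion has at most $e^{D^C}$ terms with coefficients at most $e^{D^C}$, and each term contains at most $D$ moments. Therefore $H(1+u)$ is obtained by applying to the functional $1+u$ a polynomial $Q$ in the $E_k,K_j,\Theta_t$, of size $D^C$.

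**Elimination of $E_k$ and $\Theta_t$:** Since $K_0=\sum_k2^{-k}E_k$, Lagrange interpolation writes each $E_k$ as a polynomial in $K_0$ of size $CD^2$. By (3), $\Theta_{t_j}=\sum_kE_kK_jE_k$ for $j=1,2$.

For general $|t|\le2$, interpolate $t\mapsto\Theta_t$ at the $n=R^2$ nodes $l+l'\sqrt2$ with $0\le l,l'<R$. These lie in $[0,3R]$. They are $1/(3R)$-separated, since $|x^2-2y^2|\geq1$ for integers $(x,y)\neq(0,0)$. So the interpolant is a polynomial in $K_0,K_1,K_2$ of size $(RD)^C$.

On $[-2,3R]$ we have $\|\partial_t^n\Theta_t\|\le e^{CDR}(2D)^n$. For $R\ge CD$, the interpolation error is thus at most

$$e^{CDR}\,\frac{(2D)^n(5R)^n}{n!}\le e^{CDR}\Big(\frac{10eD}R\Big)^{R^2}\le e^{-R^2}.$$

Take $R=D^C$ with $C$ large, and substitute into $Q$. By the norm bounds above, we obtain a polynomial $Q'$ in $K_0,K_1,K_2$, of size $s=D^C$, with $\|Q-Q'\|\le\frac12e^{-D^2}$.

Applying $Q'$ to $1+u$ without truncation gives a linear read-out $S$ of depth at most $s$. Enlarging $D$ if necessary, its Taylor polynomial $S_{\le D}$ differs from $H(1+u)$ by at most $(b/a)^De^{-D^2}\le\varepsilon$ for $\|u\|_\infty\le b/a$.

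**Removing the remainder:** The functional $S$ is holomorphic and bounded by $e^{Cs}$ on the complex ball of radius $e^{-Cs}$. For an integer $N$, choose $\alpha_0,\dots,\alpha_D$ with $\sum_l\alpha_l2^{-(N+l)k}=1$ for $0\le k\le D$. Lagrange interpolation gives $\sum_l|\alpha_l|\le2^{ND}e^{CD^2}$.

The read-out $S'=\sum_l\alpha_lK_0^{N+l}S$ has the same Taylor terms as $S$ up to degree $D$. For $N\ge Cs$, Cauchy's estimates give

$$[S'-S_{\le D}]_{b/a}\le2^{ND}e^{CD^2}\cdot2e^{Cs}\big(2^{-N}e^{Cs}\,b/a\big)^{D+1}\le2^{-N}e^{CsD}.$$

This is at most $\varepsilon$ for some $N\le CsD$. The depth of $S'$ is at most $N+D+s\le D^C$. ∎

## E Proof of Theorem 4.3

In this appendix $\Pi$ denotes the orthogonal projection onto $\ker\Delta$. On an undirected graph, this is the mean over each component.

Take a read-out from Theorem 4.1 with error $\varepsilon/4$. Since $F$ is local, the bound holds component by component on all undirected graphs. We have

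$$g_j(\Delta)=\big(z_j+(1-z_j)\Pi\big)e^{-t_j\Delta}.$$

The matrix $\omega_0(2^{-l}\Delta)=\frac12(I+e^{-2^{-l}\Delta})$ is stochastic, so the modulus following it is inactive. Its $\lfloor2^{l+1}t_j\rfloor$-th power tends to $e^{-t_j\Delta}$ in $\ell^\infty$-operator norm as $l\to\infty$, uniformly in $G$. Substituting these powers for a large fixed $l$ gives an expression $S^\infty$ with

$$\|S^\infty-F\|_\infty\le\varepsilon/2\quad\text{on all undirected graphs, for }a\le f\le b.\tag{8}$$

Let $S^m$ arise from $S^\infty$ by replacing $\Pi$ with $e^{-2^m\Delta}$. This is a read-out of the dilated kernels. We show that some convex combination of the $S^m$ has the required accuracy.

Let $\mathcal E_J\subset\mathbb R^J$ be the set of vectors $(\|S^m-F\|_2^2)_{m=1}^J$, as $(G,f)$ varies. Weighted disjoint unions show that $\mathcal E_J$ is convex. Suppose that for some $J$ it misses the set $\{x:x_m>\varepsilon^2\text{ for all }m\}$. Separation then gives a probability vector $\pi$ with $\sum_m\pi_mx_m\le\varepsilon^2$ on $\mathcal E_J$. By convexity of the squared norm, $S=\sum_m\pi_mS^m$ works.

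Otherwise, for every $J$ there is $(G_J,f_J)$ with $\|S^m-F\|_2>\varepsilon$ for all $m\le J$. We derive a contradiction.

**A limit object:** Identify uniformly bounded sequences of signals $h_J$ on $G_J$ with $C(\Omega)$, where $\Omega$ is the Stone–Čech compactification of $\bigsqcup_JG_J$. The limit of their $\mu$-averages along a free ultrafilter defines a probability measure on $\Omega$.

The matrices $A_J$ act termwise and extend to a self-adjoint, positivity preserving contraction $A$ on $L^2(\Omega)$ with $A1=1$. For $f=(f_J)$ we get $\|S^m-F\|_{L^2(\Omega)}\ge\varepsilon$ for every $m$.

All our expressions are built from $f$ by continuous pointwise maps, entire functions of $A$, and $\Pi$. By induction they converge in $L^2$ whenever the inputs converge boundedly in $L^2$ and the operators in the roles of $A$ and $\Pi$ converge strongly, provided these operators are contractions on $L^2$ and $L^\infty$. By the spectral theorem $e^{-2^m\Delta}\to\Pi$ strongly, so

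$$\|S^\infty-F\|_{L^2(\Omega)}\ge\varepsilon.\tag{9}$$

**Return to finite graphs:** If $Ah=h$, then $A|h|\ge|h|$ with equal integrals, so $A|h|=|h|$. Thus $\ker\Delta$ is a closed sublattice containing the constants. Hence $\Pi$ is the conditional expectation onto some $\sigma$-algebra $\mathcal I$.

Take finite $\sigma$-algebras $\mathcal C\subseteq\mathcal B$ with $\mathcal C\subseteq\mathcal I$, and $\eta\in(0,1)$. Put

$$A'=(1-\eta)\,\mathbb E_{\mathcal B}A\,\mathbb E_{\mathcal B}+\eta\,\mathbb E_{\mathcal C},\qquad f'=\mathbb E_{\mathcal B}f.$$

This defines an undirected graph on the non-null atoms of $\mathcal B$, with $a\le f'\le b$. Its components are the atoms of $\mathcal C$, so its kernel projection is $\mathbb E_{\mathcal C}$.

As $\mathcal B$ and $\mathcal C$ increase and $\eta\to0$, we have $A'\to A$ and $\mathbb E_{\mathcal C}\to\Pi$ strongly, and $f'\to f$ in $L^2$. So (8) gives $\|S^\infty-F\|_{L^2(\Omega)}\le\varepsilon/2$, contradicting (9). ∎

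## F Proof of Theorem 4.4

Put $\phi(x)=\rho(x/2)$ and $\kappa=\phi'(0)\in(0,\frac12]$. By Koenigs' theorem [15, §8], there is a function $Z$, real-analytic near zero, with

$$Z(0)=0,\qquad Z'(0)=1,\qquad Z\circ\phi=\kappa Z.$$

Since $|\phi(x)|\le|x|/2$, the formula $Z=\kappa^{-n}Z\circ\phi^{\circ n}$ extends $Z$ to a continuous, strictly increasing function on $\mathbb R$.

Represent a propagated signal $h$ by $u=Z(h)$. A layer with filter $g$ then acts as $u\mapsto\kappa Z(2g(\Delta)Z^{-1}(u))$. Our four layers become

$$u\mapsto\kappa u,\qquad u\mapsto\sigma(u):=\kappa Z\big(\tfrac12Z^{-1}(u)\big),\qquad u\mapsto\kappa Z\big(e^{-t\Delta}Z^{-1}(u)\big)\quad(t=1,\sqrt2).$$

We follow Appendix C, now on all graphs and without the constraint on the mean. Let $V$ be the closed span of the outputs, viewed as functions of $u$. Convergence means uniform convergence over all graphs and all $u$ with values in any given compact subset of $Z(\mathbb R)$.

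The space $V$ is invariant under precomposition with the four maps above. The first map gives Lemma C.2. The last two have linear part $\kappa e^{-t\Delta}$ and give Lemma C.3. The empty path gives $Z^{-1}(u)\in V$, and hence $u\in V_1$.

Write $\sigma(x)=\frac\kappa2(x+\alpha x^2+\beta x^3+\cdots)$. For a germ $\tau$ fixing zero, put

$$\mathsf N\tau=\frac{\tau''(0)}{\tau'(0)},\qquad\mathsf S\tau=\frac{\tau'''(0)}{\tau'(0)}-\frac32(\mathsf N\tau)^2.$$

Our assumptions say that $\mathsf N\phi\ne0$ and $\mathsf S\phi\neq0$. The chain rule, applied to $Z\circ\phi=\kappa Z$ and to $\sigma\circ Z=\kappa Z(\cdot/2)$, gives

$$(1-\kappa)\mathsf NZ=\mathsf N\phi,\qquad(1-\kappa^2)\mathsf SZ=\mathsf S\phi,$$

$$2\alpha=\mathsf N\sigma=-\tfrac12\mathsf NZ,\qquad6(\beta-\alpha^2)=\mathsf S\sigma=-\tfrac34\mathsf SZ.$$

Hence $\alpha\ne0$ and $\beta\ne\alpha^2$.

Now put $X_jP=dP[u^j]$. For $P\in V_k$, the Taylor terms of $(2/\kappa)^kP\circ\sigma$ of degrees $k+1$ and $k+2$ are

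$$\alpha X_2P\qquad\text{and}\qquad\tfrac12\alpha^2X_2^2P+(\beta-\alpha^2)X_3P.$$

So $X_2$ and $X_3$ preserve $\mathcal P$. Since $[X_2,X_j]=(j-2)X_{j+1}$, all $X_j$ with $j\ge1$ preserve $\mathcal P$. Identity (5), with $u^j$ in place of $\xi_j$ and $X_iu^j=ju^{i+j-1}$, then shows that $P\circ\psi\in\mathcal P$ for every polynomial $\psi$ with $\psi(0)=0$.

The operators $e^{t\Delta}$ fix constants. Therefore every polynomial chain without $\Pi$-steps equals a constant plus a chain whose polynomials all vanish at zero. Such chains consequently lie in $\mathbb R+\mathcal P$.

Finally, for $\|f\|_\infty\le b$, the input $f$ is a continuous pointwise function of $u=Z(\rho(f))$. So $F$ agrees there with a local GCN in the variable $u$, and Lemma B.1 completes the proof. ∎
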